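# Cube-Root Regret for Convex Body Chasing with Multiple Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

In resource allocation and control, a system must often keep its state inside a changing convex set while moving as little as possible. Several learned predictors may be available for this task, with no way to tell in advance which one is best. The standard method for combining $k$ predictors treats the problem as a generic metrical task system. Its regret is $O(\sqrt{rL\log k})$, where $L$ is the cost of the best predictor and $r$ bounds the spread of the predictions. In this paper, we determine the minimax regret for convex body chasing. In Euclidean space of any dimension at least two, it is $\Theta((r\log k)^{2/3}L^{1/3})$, and in high dimension the leading constant tends to $3/2$ as $k$ grows. In every other normed space of dimension at least three, it is $\Theta(\sqrt{rL\log k})$. Both results extend to benchmarks that switch between predictors. Finally, we show that, for a logarithmic factor in the regret, the learner can stay within an arbitrarily small additive margin of a trusted baseline at all times.

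## 1 Introduction

Provisioning servers and dispatching generators are decisions that must respect changing constraints and are expensive to revise. *Convex body chasing* (Friedman and Linial 1993) models such problems: a learner receives convex sets one at a time, selects a point in each, and pays the distance it travels. In dimension $d$, a competitive ratio of $O(d)$ is achievable (Argue et al. 2020; Sellke 2020), and linear growth is unavoidable in every norm (Christianson 2026). This guarantee is weak for large systems, so it is natural to use policies learned from data, called *predictors*, and to compete with the best of them.

The standard tool is the algorithm of Blum and Burch (2000), which applies to any metrical task system. In a space of diameter $D$, it combines $k$ predictors at cost $(1+\epsilon)L+O(D\log k/\epsilon)$, which gives regret of order $\sqrt{DL\log k}$. Antoniadis et al. (2020) brought this result to learning-augmented problems, including convex body chasing. Antoniadis et al. (2023) obtained a factor $1+\epsilon$ against benchmarks that change predictor on the order of $\epsilon^2L/(D\log k)$ times, and showed that this order is optimal for general metrical task systems. For two predictors, Christianson, Handina, and Wierman (2022) used convexity to obtain asymmetric multiplicative guarantees (see also Christianson, Shen, and Wierman 2023). Their bound for a factor $1+\epsilon$ again scales with $D/\epsilon$. To our knowledge, it has remained open whether convex bodies allow a better regret than general task systems.

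In this paper, we settle this question for every normed space of dimension at least three, and for the Euclidean plane. In Euclidean space, we reduce the additive term from $1/\epsilon$ to $1/\sqrt\epsilon$ and the regret from $L^{1/2}$ to $L^{1/3}$. We also raise the number of tolerated switches from order $\epsilon^2$ to order $\epsilon^{3/2}$. These bounds do not depend on the dimension, and we prove matching lower bounds on the regret. We then show that no other norm in dimension three or more admits regret $o(\sqrt L)$. Finally, we extend the cube-root rate to a learner that must keep up with a baseline at every round.

## 2 Convex Body Chasing with Predictors

Let $X$ be a real normed space. We call $X$ *Euclidean* if its norm comes from an inner product, whatever its dimension. The learner and $k\ge2$ predictors start at $x_0=a_{0,1}=\dots=a_{0,k}=0$. At round $t$, the learner observes a closed convex set $K_t$ and predictions $a_{t,1},\dots,a_{t,k}\in K_t$, and then selects $x_t\in K_t$. We write

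$$
C_n=\sum_{t=1}^n\|x_t-x_{t-1}\|,\qquad \ell_{t,i}=\|a_{t,i}-a_{t-1,i}\|,\qquad L_{n,i}=\sum_{t=1}^n\ell_{t,i}.
$$

The *regret* is $C_n-L_n^\star$, where $L_n^\star=\min_iL_{n,i}$. The predictors are arbitrary, subject to one condition.

**Assumption 1.** At each round, the $k$ predictions lie in a ball of radius $r>0$, whose center may depend on the round.

This holds in particular when all requests lie in one fixed ball of radius $r$, as they do in all our lower bounds.

We also consider a benchmark that may change predictor. Let

$$
L_n^{(m)}=\min_{i_0,\dots,i_n}\ \sum_{t=1}^n\|a_{t,i_t}-a_{t-1,i_{t-1}}\|,
$$

where the minimum is over sequences with at most $m$ switches. Thus $L_n^{(0)}=L_n^\star$. The minimax regret is

$$
\mathcal R_X(k,m,r,L)=\inf_{\text{learners}}\ \sup\ \big\{\mathbb E[C_n]-L_n^{(m)}\big\}.
$$

The learner may be randomized. The supremum is over all instances, of any length and fixed in advance, that satisfy Assumption 1 and $L_n^{(m)}\le L$.

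**Generic aggregation.** The method of Blum and Burch maintains weights $w_{t,i}$ with a learning rate $\eta$ and follows a predictor drawn from them. When the requests are convex, one can play the average $x_t=\sum_iw_{t,i}a_{t,i}$ instead. Its displacement is

$$
x_t-x_{t-1}=\sum_iw_{t,i}(a_{t,i}-a_{t-1,i})+\sum_i(w_{t,i}-w_{t-1,i})\,a_{t-1,i}. \tag{1}
$$

The first term follows the predictors, and the second moves weight between them. Bounding the two separately gives $C_n\le(1+O(\eta r))(L_n^\star+\ln k/\eta)$.

**Limitations.** This argument charges the full length of every change of weights. In Euclidean space, however, a small correction orthogonal to the current motion increases its length only at second order. The difficulty is that the adversary controls the angle between the two terms of (1), so there need be no such saving in any given round. We show next that the first-order contributions telescope over time.

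## 3 Improved Aggregation in Euclidean Space

All proofs are in the appendix.

### 3.1 The Algorithm

We describe the weights through a link function $\phi$, so that one analysis covers fixed and switching benchmarks. The two links are

$$
\phi_{\exp}(u)=e^u,\qquad \phi_{\cosh}(u)=\frac{\cosh(u_+)-1}{k},\qquad\text{where } u_+=\max\{u,0\}.
$$

> **Algorithm 1.** Input: $\eta>0$ and a link $\phi$.
>
> Set $u_{0,i}=\phi^{-1}(1/k)$ for all $i$. For $t=1,2,\dots$:
>
> 1. Observe the predictions and compute the lengths $\ell_{t,i}$.
> 2. Find the unique $\theta_t$ with $\sum_i\phi\big(u_{t-1,i}+\eta(\theta_t-\ell_{t,i})\big)=1$.
> 3. Set $u_{t,i}=u_{t-1,i}+\eta(\theta_t-\ell_{t,i})$. If $\phi=\phi_{\cosh}$, replace $u_{t,i}$ by $(u_{t,i})_+$.
> 4. Play $x_t=\sum_iw_{t,i}a_{t,i}$, where $w_{t,i}=\phi(u_{t,i})$.

The point $x_t$ is feasible by convexity. With $\phi_{\exp}$, we have $w_{t,i}\propto e^{-\eta L_{t,i}}$. These are the classical exponential weights (Littlestone and Warmuth 1994; Freund and Schapire 1997), and a round takes $O(kd)$ operations in $\mathbb R^d$. For this link, our contribution is the analysis.

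### 3.2 Theoretical Analysis

**Theorem 1.** *Let $X$ be Euclidean. Under Assumption 1, Algorithm 1 with $\phi_{\exp}$ satisfies, for every $n$,*

$$
C_n\le\Big(1+\frac{\eta^2r^2}{2}\Big)\Big(L_n^\star+\frac{\ln k}{\eta}\Big).
$$

*In particular, if $L_n^\star\le L$ and $\eta=(\ln k/(r^2L))^{1/3}$, then*

$$
C_n-L_n^\star\le\frac32(r\ln k)^{2/3}L^{1/3}+\frac12(r\ln k)^{4/3}L^{-1/3}.
$$

Taking $\eta=\sqrt{2\epsilon}/r$ instead gives $C_n\le(1+\epsilon)\big(L_n^\star+r\ln k/\sqrt{2\epsilon}\big)$.

The constant $3/2$ cannot be improved. Let $g_k$ be the expected maximum of $k$ independent standard Gaussians, and recall that $g_k^2/2\sim\ln k$ as $k\to\infty$.

**Theorem 2.** *If $X$ is Euclidean and has dimension at least $2k$, then*

$$
\liminf_{L\to\infty}\frac{\mathcal R_X(k,0,r,L)}{r^{2/3}L^{1/3}}\ge\frac32\Big(\frac{g_k^2}{2}\Big)^{2/3}.
$$

**Discussion on the cube-root rate.** Suppose that predictor $i$ moves at unit speed in direction $z$. The learner then moves at speed $w_i\|z-\eta(a_i-x)\|$. The first-order term in $\eta$ is $-\eta w_i\langle z,a_i-x\rangle$, which is positive only when the predictor approaches the learner. Such a motion reduces the weighted variance $\sum_jw_j\|a_j-x\|^2$ at a proportional rate. Using the variance as a potential therefore cancels the first-order term and leaves an overhead of order $\eta^2r^2$.

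**Discussion on tuning.** Restarts remove the need to know $r$ or $L$.

**Corollary 1.** *In Euclidean space, there is a deterministic learner that is given only $k$ and satisfies, under Assumption 1 and for every $n$,*

$$
C_n-L_n^\star\le72\big((r\ln k)^{2/3}(L_n^\star)^{1/3}+r\ln k\big).
$$

**Discussion on hitting costs.** In convex *function* chasing, the learner also pays $f_t(x_t)$, for a convex function $f_t:K_t\to[0,\infty)$ revealed before it moves. Let $H_{n,i}=\sum_{t\le n}f_t(a_{t,i})$. The improvement persists for the movement part of the cost.

**Proposition 1.** *Let $X$ be Euclidean, let Assumption 1 hold, and let $2\eta r<1$. Set $\widetilde L_{t,i}=L_{t,i}+H_{t,i}/(1-2\eta r)$. Averaging the predictions with weights $w_{t,i}\propto e^{-\eta\widetilde L_{t,i}}$ gives*

$$
C_n+\sum_{t=1}^nf_t(x_t)\le\Big(1+\frac{\eta^2r^2}{2}\Big)\Big(\min_i\widetilde L_{n,i}+\frac{\ln k}{\eta}\Big).
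$$

Against a predictor with movement at most $L$ and hitting cost at most $H$, a suitable $\eta$ gives regret

$$
O\big((r\ln k)^{2/3}L^{1/3}+\sqrt{rH\ln k}+r\ln k\big).
$$

The dependence on $\sqrt{rH}$ is necessary. Place two predictors at $\pm r$ on a line, and let $f_t$ be the distance to one of them, chosen at random. The learner pays at least $f_t(x_{t-1})$ in round $t$, which has mean at least $r$. The better predictor pays $rn-\Omega(r\sqrt n)$ in expectation.

## 4 Switching Benchmarks and General Norms

To track a changing predictor (Herbster and Warmuth 1998), the learner must recover quickly after discarding one. A standard way to do so uses shifted exponential weights, of the form $(e^{u_+}-1)/k$ (see Buchbinder et al. 2012). Our analysis involves the ratio $\phi'^2/\phi$, which for that link is unbounded near zero. The link $\phi_{\cosh}$ vanishes quadratically and avoids this problem.

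**Theorem 3.** *Under Assumption 1, Algorithm 1 with $\phi_{\cosh}$ satisfies, for all $n$ and $m$ simultaneously,*

$$
C_n\le(1+\epsilon)\Big(L_n^{(m)}+2rm+\frac{(m+1)\ln(2k+2)}{\eta}\Big),
$$

*with $\epsilon=6\eta^2r^2$ if $X$ is Euclidean, and with $\epsilon=4\eta r$ in any normed space.*

For $\epsilon\le1$, the Euclidean price of a switch is $O(r\log k/\sqrt\epsilon)$. The learner is thus $(1+O(\epsilon))$-competitive with a benchmark of cost $L$ whenever $m+1=O(\epsilon^{3/2}L/(r\log k))$. For general norms, Theorem 3 recovers the known order $\epsilon^2$. Our next result shows that both cases are tight.

**Theorem 4.** *Let $k\ge2$, $m\ge0$, and $G=(m+1)\,r\ln k$.*

- *If $X$ is Euclidean and $\dim X\ge2$, then, for $L/G$ above a universal constant,*
$$\mathcal R_X(k,m,r,L)=\Theta\big(G^{2/3}L^{1/3}\big),$$
*with universal implied constants.*
- *If $X$ is not Euclidean and $\dim X\ge3$, then, for $L/G$ above a constant depending only on $X$,*
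$$\mathcal R_X(k,m,r,L)=\Theta\big(\sqrt{GL}\big),$$
*with implied constants depending only on $X$.*

In particular, for every $d\ge3$, the regret exponent in $\ell_p^d$ is $1/3$ at $p=2$ and $1/2$ at every other $p\in[1,\infty]$.

**Discussion on the geometry.** Our lower bound places the predictors at the two ends of a segment and moves a random end. Write $z\perp b$ if $\|z+sb\|\ge\|z\|$ for all real $s$ (Birkhoff orthogonality). If the displacement $z$ and the new segment vector $b$ satisfy $z\perp b$, then sliding along the segment saves nothing. The learner pays as if it had to choose before seeing the request.

In Euclidean space, each such move reduces $\|b\|^2$ by $\|z\|^2$, so the adversary eventually runs out of segment. In any other norm of dimension at least three, there are enough orthogonal directions to steer $b$ back. For example, in $\ell_p^3$ with $1<p<\infty$, the vectors $(1,-1,0)$, $(0,1,-1)$, and $(2^{1/(p-1)},-1,-1)$ are all orthogonal to $(1,1,1)$. They are linearly independent unless $p=2$.

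## 5 Aggregation with a Trusted Baseline

Suppose now that predictor 1 is a baseline and that, for a given margin $\beta>0$, we require

$$
C_n\le L_{n,1}+\beta\qquad\text{for all }n. \tag{2}
$$

For prediction with expert advice, guarantees of this kind come from biasing the learner toward the baseline (Even-Dar et al. 2008; Sani, Neu, and Lazaric 2014). Daniely and Mansour (2019) combine a competitive baseline with square-root regret in metrical task systems. We show that such a bias is compatible with the cube-root rate.

Let $\kappa=4\eta^2r^2$. Set $\gamma_1=1$ and $\pi_1=1/(1+\eta\beta)$. For $i\ge2$, set $\gamma_i=1-\kappa$ and $\pi_i=(1-\pi_1)/(k-1)$. The learner averages the predictions with weights

$$
w_{t,i}=\pi_i\exp\big(\eta(\gamma_i\Theta_t-L_{t,i})\big), \tag{3}
$$

where $\Theta_t$ is the unique number for which they sum to one.

**Theorem 5.** *Let $X$ be Euclidean, let Assumption 1 hold, and let $\eta r\le1/4$. Then the learner (3) satisfies (2). Moreover, for all $n$ and $i$,*

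$$
C_n\le\frac{1}{1-4\eta^2r^2}\Big(L_{n,i}+\frac1\eta\ln\Big(k+\frac{k}{\eta\beta}\Big)\Big).
$$

Suppose that $\beta\le r$ and $L\ge\max\{L_n^\star,64r\}$. The choice $\eta r=(r/L)^{1/3}$ then gives regret $O(r^{2/3}L^{1/3}\log(kL/\beta))$. When the requests lie in a fixed ball of radius $r$, the baseline can be any competitive chasing algorithm, and the learner keeps its competitive ratio up to the additive term $\beta$.

## 6 Conclusion

We determined the minimax regret of combining predictors in convex body chasing. Euclidean geometry lowers the generic square-root rate to a cube-root rate, also against switching benchmarks and, up to a logarithm, under a baseline constraint. From dimension three onward, no other norm improves on the square root. On the line, moving to the nearest feasible point is already optimal, so the non-Euclidean planes are the only spaces that our classification leaves open. Another open direction is to replace the spread of all the predictions by a quantity that depends only on the good ones.

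## Appendix A: Proofs

### A.1 Proof of Theorem 1

We first interpolate one round of Algorithm 1, for either link. Fix $t$ and write $a_{t,i}-a_{t-1,i}=\ell_iz_i$, where $\ell_i=\ell_{t,i}$ and $\|z_i\|=1$. For $s\in[0,1]$, let

$$
a_i(s)=a_{t-1,i}+s\ell_iz_i,\qquad u_i(s)=u_{t-1,i}+\eta(\theta(s)-s\ell_i),\qquad w_i=\phi(u_i),\qquad p_i=\phi'(u_i),
$$

where $\theta(s)$ is the unique value with $\sum_iw_i=1$. Dots denote derivatives in $s$.

Both links have a locally Lipschitz derivative, and $p_i>0$ exactly when $w_i>0$. By the implicit function theorem, $\theta$ is continuously differentiable, with

$$
\theta(0)=0,\qquad\theta(1)=\theta_t,\qquad\dot\theta=\frac{\sum_ip_i\ell_i}{\sum_ip_i}\ge0.
$$

Define

$$
x=\sum_iw_ia_i,\qquad\bar a=\frac{\sum_ip_ia_i}{\sum_ip_i},\qquad y_i=a_i-\bar a,\qquad V=\sum_ip_i\|y_i\|^2.
$$

These functions are Lipschitz in $s$. The curve $x$ joins $x_{t-1}$ to $x_t$, so $\|x_t-x_{t-1}\|\le\int_0^1\|\dot x\|\,ds$. The value $V_t=V(1)$ is also the initial value of $V$ in round $t+1$, since truncation leaves $p_i$ unchanged. The first round starts with $V_0=0$.

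Interpolating the centers in Assumption 1 shows that the points $a_i(s)$ lie in a ball of radius $r$. Hence $\|y_i\|\le2r$. Let $I=I(s)=\{i:w_i>0\}$.

**Lemma 1.** *In any normed space,*

$$
\dot x=\sum_{i\in I}\ell_i\,(w_iz_i-\eta p_iy_i). \tag{4}
$$

*If $X$ is Euclidean, then, for almost every $s$,*

$$
\|\dot x\|+\frac\eta2\dot V\le\sum_iw_i\ell_i+\frac{\eta^2}{2}\sum_{i\in I}\|y_i\|^2\Big[\Big(\frac{p_i^2}{w_i}-\phi''(u_i)\Big)\ell_i+\phi''(u_i)\,\dot\theta\Big]. \tag{5}
$$

For $\phi_{\exp}$, we have $w_i=p_i=\phi''(u_i)$, $\bar a=x$, and $\dot\theta=\sum_iw_i\ell_i$. The right-hand side of (5) therefore equals $(1+\eta^2V/2)\dot\theta$. The weighted mean minimizes the weighted sum of squared distances, so $V\le r^2$. Integrating gives

$$
\|x_t-x_{t-1}\|+\frac\eta2(V_t-V_{t-1})\le\Big(1+\frac{\eta^2r^2}{2}\Big)\theta_t. \tag{6}
$$

Let $\Theta_n=\sum_{t\le n}\theta_t$. Since $w_{n,i}=k^{-1}e^{\eta(\Theta_n-L_{n,i})}\le1$ for every $i$, we have $\Theta_n\le L_n^\star+\ln k/\eta$. Summing (6) and using $V_n\ge0=V_0$ proves the first bound. Substituting the value of $\eta$ proves the second. ∎

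*Proof of Lemma 1.* We have $\dot w_i=\eta p_i(\dot\theta-\ell_i)$, $\sum_i\dot w_i=0$, and $\sum_ip_iy_i=0$. Thus

$$
\sum_i\dot w_ia_i=\sum_i\dot w_iy_i=-\eta\sum_ip_i\ell_iy_i,
$$

which gives (4).

For $i\in I$, apply $\|v\|\le(w_i^2+\|v\|^2)/(2w_i)$ and expand the square:

$$
\|w_iz_i-\eta p_iy_i\|\le w_i-\eta p_i\langle z_i,y_i\rangle+\frac{\eta^2p_i^2}{2w_i}\|y_i\|^2. \tag{7}
$$

Now take $s\in(0,1)$ at which all the $p_i$ are differentiable. If $i\notin I$, then $p_i$ is at its minimum, so $\dot p_i=0$. The derivative of $\bar a$ does not contribute to $\dot V$, because $\sum_ip_iy_i=0$. Hence

$$
\frac\eta2\dot V=\eta\sum_{i\in I}p_i\ell_i\langle z_i,y_i\rangle+\frac{\eta^2}{2}\sum_{i\in I}\phi''(u_i)(\dot\theta-\ell_i)\|y_i\|^2. \tag{8}
$$

Apply the triangle inequality to (4), use (7), and add (8). The inner products cancel, which leaves (5). ∎

### A.2 Proof of Theorem 2

We combine a geometric construction with the Gaussian limit argument of Cesa-Bianchi et al. (1997). By scaling, let $r=1$.

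Take orthonormal vectors $e_1,e_1',\dots,e_k,e_k'$ and a small angle $\alpha>0$. Predictor $i$ has two positions, $\cos\alpha\,e_i\pm\sin\alpha\,e_i'$, at distance $c=2\sin\alpha$ from each other. In the first round, every predictor moves to its plus position. In each of the next $kN$ rounds, one predictor, chosen independently and uniformly, changes position. Each request is the convex hull of the current predictions.

Suppose that the learner is at $\sum_j\lambda_ja_j$ and that predictor $i$ is chosen. The projection of the learner onto $\operatorname{span}(e_i,e_i')$ is $\lambda_ia_i$. After the round, this projection must lie on the line spanned by the new position of predictor $i$. The learner therefore pays at least $\lambda_i\sin2\alpha=\lambda_ic\cos\alpha$. Since $i$ is independent of $\lambda$, we get $\mathbb E[C_n]\ge Nc\cos\alpha$.

Let $N_i$ count the rounds in which $i$ is chosen. Then $L_n^\star=1+c\min_iN_i\le1+cN$, and

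$$
\mathbb E[C_n-L_n^\star]\ge c\,\mathbb E\big[N-\min_iN_i\big]-Nc(1-\cos\alpha)-1.
$$

By the multinomial central limit theorem, $(N-\min_iN_i)/\sqrt N$ converges in distribution to $\max_i(Z_i-\bar Z)$, where the $Z_i$ are independent standard Gaussians with average $\bar Z$. These variables are nonnegative, so Fatou's lemma gives $\mathbb E[N-\min_iN_i]\ge(g_k-o(1))\sqrt N$.

Set $c=\zeta L^{-1/3}$ and $N=\lfloor(L-1)/c\rfloor$. Every realization then has $L_n^\star\le L$. Since $1-\cos\alpha\sim c^2/8$ as $L\to\infty$,

$$
\mathcal R_X(k,0,1,L)\ge\big(g_k\sqrt\zeta-\zeta^2/8-o(1)\big)L^{1/3}.
$$

The choice $\zeta=(2g_k)^{2/3}$ gives the coefficient $\frac38(2g_k)^{4/3}=\frac32(g_k^2/2)^{2/3}$. ∎

### A.3 Proof of Corollary 1

Before moving in round $t$, the learner can compute the nondecreasing quantities

$$
\hat r_t=\max_{t'\le t}\max_i\|a_{t',i}-a_{t',1}\|\le2r,\qquad Q_t=(\hat r_t\ln k)^{2/3}(L_t^\star)^{1/3}+\hat r_t\ln k.
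$$

Start with $B=0$. While $Q_t=0$, all predictions coincide, and the learner follows them with no regret. Whenever $Q_t>B$, it begins a new epoch: it sets $B=2Q_t$ and $\eta=\ln k/B$, resets the weights to uniform, and plays the uniform average. It uses exponential weights in the remaining rounds of the epoch.

Consider an epoch with rounds $\tau,\dots,\tau'\le n$, and let $\hat r=\hat r_{\tau'}$. Since $Q_{\tau'}\le B$, we have

$$
\eta\hat r\le1,\qquad\hat r\le\tfrac32B,\qquad\eta^2\hat r^2L_{\tau'}^\star\le B.
$$

The learner always lies in the convex hull of the predictions. Round $\tau$ therefore costs at most $\ell_{\tau,i}+4\hat r\le\ell_{\tau,i}+6B$, for every $i$.

Let $\Lambda=\min_i(L_{\tau',i}-L_{\tau,i})\le L_{\tau'}^\star$. By (6) with radius $\hat r$, the remaining rounds cost at most

$$
\frac\eta2\hat r^2+\Big(1+\frac{\eta^2\hat r^2}{2}\Big)(\Lambda+B)\le\Lambda+3B.
$$

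Each epoch thus adds at most $9B$ to the regret against any predictor. The values of $B$ at least double, and the last is at most $2Q_n$. The total regret is at most $36Q_n$, and $\hat r_n\le2r$ gives the claim. ∎

### A.4 Proof of Proposition 1

Split round $t$ into two stages. The first moves the predictors and updates the weights with the losses $\ell_{t,i}$, so (6) applies to it. The second keeps the predictors fixed and updates the weights with the losses $h_i=f_t(a_{t,i})/(1-2\eta r)$.

Interpolate the weights in the second stage as in A.1. Then $\dot w_i=\eta w_i(\dot\theta-h_i)$ and $\dot\theta=\sum_iw_ih_i$. It follows that

$$
\|\dot x\|=\eta\Big\|\sum_iw_ih_iy_i\Big\|\le2\eta r\,\dot\theta,\qquad\dot V=\sum_i\dot w_i\|y_i\|^2\le\eta r^2\dot\theta.
$$

Moreover, $\ddot\theta=-\eta\sum_iw_i(h_i-\dot\theta)^2\le0$. By convexity of $f_t$,

$$
f_t(x_t)\le(1-2\eta r)\,\dot\theta(1)\le(1-2\eta r)\,\theta(1).
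$$

In the second stage, the movement, the hitting cost, and the change in $\eta V/2$ therefore sum to at most $(1+\eta^2r^2/2)\theta(1)$. As in A.1, the total increase of $\theta$ over all stages is at most $\min_i\widetilde L_{n,i}+\ln k/\eta$. Summing over the stages completes the proof. ∎

### A.5 Proof of Theorem 3

Use the interpolation of A.1 with $\phi_{\cosh}$. Below, $\int$ denotes integration over $s$ followed by summation over rounds $1,\dots,n$. The initial score is $u^0=\operatorname{arccosh}2>1$. Set $\Theta_n=\sum_{t\le n}\theta_t$ and $M=\Theta_n+u^0/\eta$.

Let $v_i=(u_i)_+$, which is continuous from one round to the next. Almost everywhere, $\dot v_i=\eta(\dot\theta-\ell_i)$ for $i\in I$, and $\dot v_i=0$ otherwise. For $v\ge0$, let $F(v)=(\sinh v-v)/k\ge0$, so that $F'=\phi$. Then

$$
\sum_iw_i\ell_i=\dot\theta-\frac1\eta\frac{d}{ds}\sum_iF(v_i),\qquad\frac1k\sum_{i\in I}\ell_i\le\dot\theta-\frac1{\eta k}\sum_i\dot v_i.
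$$

Since $kF(u^0)=\sqrt3-u^0\le u^0$, integration gives

$$
\int\sum_iw_i\ell_i\le M,\qquad\int\frac1k\sum_{i\in I}\ell_i\le M. \tag{9}
$$

For $i\in I$, direct calculation shows that

$$
\phi''(u_i)=w_i+\frac1k,\qquad\frac{p_i^2}{w_i}=w_i+\frac2k,\qquad p_i\le w_i+\frac1k.
$$

In Euclidean space, the brackets in (5) are thus nonnegative, and their sum is at most $\frac1k\sum_{i\in I}\ell_i+2\dot\theta$. Using $\|y_i\|\le2r$ and (9), we obtain

$$
C_n\le M+2\eta^2r^2(M+2\Theta_n)\le(1+6\eta^2r^2)M.
$$

In a general normed space, (4) and (9) give

$$
C_n\le\int\sum_{i\in I}\ell_i(w_i+2\eta rp_i)\le(1+4\eta r)M.
$$

It remains to bound $M$. The update implies $\eta\theta_t\le\eta\ell_{t,i}+u_{t,i}-u_{t-1,i}$ for every $i$. Since $w_{t,i}\le1$, we also have $0\le u_{t,i}\le\ln(2k+2)$.

Take a sequence $(i_t)$ that attains $L_n^{(m)}$, and telescope over the at most $m+1$ intervals on which it is constant. The first interval starts from the score $u^0$, so

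$$
M\le\sum_{t=1}^n\ell_{t,i_t}+\frac{(m+1)\ln(2k+2)}{\eta}.
$$

Finally, $\ell_{t,i_t}\le\|a_{t,i_t}-a_{t-1,i_{t-1}}\|+2r\,\mathbf 1\{i_t\ne i_{t-1}\}$. The sum above is therefore at most $L_n^{(m)}+2rm$. ∎

### A.6 Proof of Theorem 4

**Upper bounds.** We have $\ln(2k+2)\le3\ln k$ and $2rm\le3G$. Theorem 3 thus bounds the regret by

$$
\epsilon L+(1+\epsilon)\Big(3G+\frac{3G}{\eta r}\Big).
$$

For $L\ge G$, take $\eta r=(G/L)^{1/3}$ in the Euclidean case and $\eta r=(G/L)^{1/2}$ otherwise.

**Lower bounds.** By scaling, let $r=1$. For $0<c\le1$ and $\delta\ge0$, call $b_0,\dots,b_N$ a *$(c,\delta)$-chain* if these points lie in the unit ball and their increments $z_j=b_j-b_{j-1}$ satisfy

$$
\|z_j\|=c,\qquad\operatorname{dist}(z_j,\mathbb Rb_j)\ge(1-\delta)c.
$$

Let $J=(m+1)\lfloor\log_2k\rfloor$, so that $G/2\le J\le2G$. We use two lemmas.

**Lemma 2.** *Given a $(c,\delta)$-chain with $N$ increments, there is a random instance in the unit ball such that $L_n^{(m)}\le J(Nc+2)$ always holds, and every learner has*

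$$
\mathbb E\big[C_n-L_n^{(m)}\big]\ge J\Big(\frac{c\sqrt N}{4}-\delta cN-2\Big).
$$

**Lemma 3.** *If $X$ is not Euclidean and $\dim X\ge3$, there is $c_X\in(0,1]$ such that $(c_X,0)$-chains of every length exist.*

Let $A=L/J\ge6$ and $N=\lfloor(A-2)/c\rfloor$. Then $A/2\le Nc\le A-2$, and Lemma 2 gives

$$
\mathcal R_X(k,m,1,L)\ge J\Big(\sqrt{cA/32}-\delta A-2\Big). \tag{10}
$$

In a Euclidean plane, take $b_j=(\cos\alpha,(-1)^j\sin\alpha)$. This is a chain with $c=2\sin\alpha$ and $\delta=1-\cos\alpha\le c^2/4$. For $c=A^{-1/3}/4$, the right-hand side of (10) is at least

$$
J\Big(\Big(\frac1{8\sqrt2}-\frac1{64}\Big)A^{1/3}-2\Big).
$$

This exceeds $J^{2/3}L^{1/3}/20$ once $A$ is above a universal constant.

In the non-Euclidean case, take the chain from Lemma 3. The right-hand side of (10) then exceeds $\sqrt{c_XJL}/8$ once $A$ is above a constant depending on $X$. ∎

*Proof of Lemma 2.* We first describe one phase. It opens with the request $[0,b_0]$. For each $j=1,\dots,N$, toss an independent fair coin and issue two requests:

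- On heads, request $[0,b_j]$ twice.
- On tails, request $[-z_j,b_{j-1}]$ and then $[0,b_j]$.

Before toss $j$, the learner is at $\lambda b_{j-1}=\lambda b_j-\lambda z_j$, for some $\lambda\in[0,1]$ independent of that toss. Let $d_j=\operatorname{dist}(z_j,\mathbb Rb_j)$.

On heads, the learner must reach the line $\mathbb Rb_j$, which costs at least $\lambda d_j$. On tails, it must reach $-z_j+\mathbb Rb_j$ and then $\mathbb Rb_j$, which costs at least $(1-\lambda)d_j+d_j$. Its expected cost for the two requests is therefore at least $d_j$. Over the phase, it is at least $(1-\delta)cN$.

Now follow the two endpoints of the requests after the opening round. The second endpoint travels exactly $c$ per toss. The first travels $0$ on heads and $2c$ on tails, for a total of $c(N+S_N)$, where $S_N$ is a sum of $N$ independent signs. By Hölder's inequality,

$$
\mathbb E|S_N|\ge\frac{(\mathbb ES_N^2)^{3/2}}{(\mathbb ES_N^4)^{1/2}}\ge\frac{\sqrt N}{2}.
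$$

The cheaper endpoint therefore always travels at most $cN$. In expectation, it travels $cN-\frac c2\mathbb E|S_N|\le cN-c\sqrt N/4$.

The full instance consists of $m+1$ blocks of $q=\lfloor\log_2k\rfloor$ independent phases. Label the predictors by strings in $\{0,1\}^q$, using every string. In each phase of a block, a predictor follows the endpoint given by the corresponding bit of its label.

In every block, some predictor follows the cheaper endpoint in all $q$ phases. The benchmark switches to this predictor in the opening round of the block, and so makes at most $m$ switches. The opening round of each phase costs it at most $2$. Summing over the $J$ phases proves both claims. ∎

*Proof of Lemma 3.* A norm is Euclidean if and only if it satisfies the parallelogram law (Jordan and von Neumann 1935). We may therefore pass to a non-Euclidean subspace and assume that $\dim X=3$. The relation $z\perp b$ is closed under limits and under multiplying either vector by a real scalar.

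*Step 1: choosing a direction.* We use the following theorem of Kakutani (1939): a three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.

Suppose that every $b\ne0$ admits a two-dimensional subspace $\Pi$ with $z\perp b$ for all $z\in\Pi$. Then $b\notin\Pi$, and the projection onto $\Pi$ along $b$ has norm one. Its adjoint is a norm-one projection of $X^*$ onto the annihilator of $b$. Every two-dimensional subspace of $X^*$ is such an annihilator. By Kakutani's theorem, $X^*$ is Euclidean, and hence so is $X$, a contradiction.

We can thus fix $b^\star$ with $\|b^\star\|=1/2$ that admits no such subspace.

*Step 2: orthogonal vectors near this direction.* Fix an auxiliary inner product whose norm satisfies $|\cdot|\le\|\cdot\|$. We claim that there is $\sigma>0$ with the following property. Whenever $|b-b^\star|\le\sigma$ and $|v|=1$, some $z$ satisfies

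$$
\|z\|=1,\qquad z\perp b,\qquad\langle v,z\rangle\ge\sigma. \tag{11}
$$

Suppose not. By compactness and the symmetry $z\mapsto-z$, there are $b^{(j)}\to b^\star$ and $v^{(j)}\to v$, with $|v|=1$, such that

$$
|\langle v^{(j)},z\rangle|\le\|z\|/j\qquad\text{for all }z\perp b^{(j)}.
$$

Take any $y\in X$, and let $z^{(j)}=y+s_jb^{(j)}$ be a point of minimum norm $\|\cdot\|$ on the line $y+\mathbb Rb^{(j)}$. Then $z^{(j)}\perp b^{(j)}$ and $\|z^{(j)}\|\le\|y\|$, so the $s_j$ are bounded. Passing to a subsequence gives a real $s$ such that

$$
y+sb^\star\perp b^\star,\qquad\langle v,y+sb^\star\rangle=0.
$$

Taking $y=v$ shows that $\langle v,b^\star\rangle\ne0$. For any $y$ with $\langle v,y\rangle=0$, it follows that $s=0$, and hence that $y\perp b^\star$. These vectors $y$ form a two-dimensional subspace, which contradicts Step 1. This proves the claim.

*Step 3: building the chain backward.* Decrease $\sigma$ so that $\sigma\le1$ and the set $U=\{b:|b-b^\star|\le\sigma\}$ lies in the unit ball of $X$. Let $c_X=\sigma^2$ and $b_N=b^\star$.

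Given $b_j\in U$, let $\rho=|b_j-b^\star|$. By (11), there is $z\perp b_j$ with $\|z\|=1$ and $\langle b_j-b^\star,z\rangle\ge\sigma\rho$. Set $b_{j-1}=b_j-c_Xz$. Then

$$
|b_{j-1}-b^\star|^2\le\rho^2-2\sigma^3\rho+\sigma^4.
$$

The right-hand side is convex in $\rho$, and it is at most $\sigma^2$ at both $\rho=0$ and $\rho=\sigma$. Hence $b_{j-1}\in U$, and the construction continues down to $b_0$. Each increment $b_j-b_{j-1}$ has norm $c_X$ and is orthogonal to $b_j$, so the sequence is a $(c_X,0)$-chain. ∎

### A.7 Proof of Theorem 5

Interpolate the positions and the losses linearly within a round, and let $\Theta(s)$ normalize the weights (3). Set $y_i=a_i-x$, $V=\sum_iw_i\|y_i\|^2$, and $\mu=1-w_1$. Then

$$
\dot w_i=\eta w_i(\gamma_i\dot\Theta-\ell_i),\qquad\sum_iw_i\ell_i=(1-\kappa\mu)\dot\Theta,
$$

so $\dot\Theta\ge0$. Since $\sum_iw_iy_i=0$, the analogue of (4) is

$$
\dot x=\sum_iw_i\ell_i(z_i-\eta y_i)-\eta\kappa\dot\Theta\sum_{i\ge2}w_iy_i.
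$$

The last term has norm at most $2\eta r\kappa\mu\dot\Theta$. Using $\gamma_i\le1$, the analogue of (8) is

$$
\frac\eta2\dot V\le\eta\sum_iw_i\ell_i\langle z_i,y_i\rangle-\frac{\eta^2}{2}\sum_iw_i\ell_i\|y_i\|^2+\frac{\eta^2}{2}V\dot\Theta.
$$

We also have $V\le\sum_iw_i\|a_i-a_1\|^2\le4r^2\mu$. Applying (7) with $p_i=w_i$ now gives

$$
\|\dot x\|+\frac\eta2\dot V\le\big(1-\kappa\mu+2\eta r\kappa\mu+2\eta^2r^2\mu\big)\dot\Theta\le\dot\Theta,
$$

where the last step uses $2\eta r\le1/2$ and $\kappa=4\eta^2r^2$.

Since $\Theta_0=V_0=0$, integration yields $C_n\le\Theta_n$. Each weight is at most one, so

$$
\gamma_i\,C_n\le L_{n,i}+\frac{\ln(1/\pi_i)}{\eta}\qquad\text{for all }i.
$$

For $i=1$, the bound $\ln(1/\pi_1)=\ln(1+\eta\beta)\le\eta\beta$ gives (2). For $i\ge2$, the bound $1/\pi_i\le k+k/(\eta\beta)$ gives the second claim.

It remains to prove the second claim for $i=1$, which follows from the last display whenever $\pi_1\ge\pi_2$. This condition reads $\eta\beta\le k-1$, and it holds in particular for $\beta\le r$. For larger margins, we run the learner with $\beta$ replaced by $\beta'=(k-1)/\eta<\beta$. The prior is then uniform, so $1/\pi_i=k$ for every $i$ and both claims hold. ∎
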